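\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{deff}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathrm D}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Convergence Proof for\\ Variational Bayes on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The manifold Variational Bayes algorithm of Tran, Nguyen and Nguyen is a Riemannian stochastic gradient method with momentum. Its convergence theorem states a rate $\mathcal O(1/\sqrt T)$ for non-convex costs, and a rate $\mathcal O(T^{2\epsilon-2})$ for strongly retraction-convex costs with step size $T^{-\epsilon}$. We give a short proof that needs no Lyapunov function and no auxiliary iterates. One scalar induction shows that the algorithm satisfies the descent inequality of ordinary stochastic gradient descent, and both cases follow from it. We obtain the first rate as stated. In the second case we obtain $\mathcal O(T^{-\epsilon})$ for every $\epsilon\in(0,1)$ and show that this is sharp. The stated rate therefore holds for $\epsilon\geq2/3$, is improved for $\epsilon>2/3$, and is false for $\epsilon<2/3$.

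\medskip
\noindent\textbf{Keywords.} Variational Bayes, momentum, stochastic approximation, retraction, vector transport.
\end{abstract}

\section{Introduction}
Variational Bayes (VB) turns posterior inference into an optimization problem, whose parameter is often confined to a manifold such as the positive definite matrices. \citet{TNN} solve this problem by stochastic gradient descent (SGD) with momentum, moving the iterate by a retraction and the momentum by a vector transport. Their Theorem~1 gives convergence rates for a general cost function on a Riemannian manifold.

The difficulty in such a theorem is that momentum carries old gradients, which may point the wrong way at the current iterate. The original proof compensates by adding correction terms to the cost and balancing their weights. We show that no compensation is needed. With step size $\gamma$, and after a geometric transient, old momentum can increase the expected cost by at most $\mathcal O(\gamma^2)$ per step. The usual analysis of SGD already tolerates an error of that size.

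This paper makes three contributions.
\begin{itemize}
\item We prove the descent inequality of SGD for the momentum iterates themselves. The proof uses only first-order calculus, compactness and induction.
\item We deduce the rate $\mathcal O(1/\sqrt T)$ for non-convex costs, and the rate $\mathcal O(T^{-\epsilon})$ for strongly retraction-convex costs with $\gamma=T^{-\epsilon}$. Our condition on the initial momentum is weaker than the one in the original proof.
\item We show that the parts of the original statement left unproved here are false. The rate $\mathcal O(T^{2\epsilon-2})$ fails for $\epsilon<2/3$, and a condition on the initial momentum cannot be omitted.
\end{itemize}

Section~\ref{sec:alg} recalls the algorithm and earlier work. Section~\ref{sec:descent} states the descent inequality and Section~\ref{sec:conv} the rates. Section~\ref{sec:ex} gives the two counterexamples, and Section~\ref{sec:concl} closes the paper. The Appendix contains all the proofs.

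\section{SGD with momentum on manifolds}\label{sec:alg}
Let $\M$ be a finite-dimensional Riemannian manifold and $\Lc:\M\to\R$ a $C^1$ cost function, with Riemannian gradient $\nabla\Lc$ and a local minimizer $\lambda^*$. In VB, $\Lc$ is the negative evidence lower bound.

Following \citet{AMS}, a \emph{retraction} is a smooth map $R:T\M\to\M$ with $R_\lambda(0)=\lambda$ and $\D R_\lambda(0)=\mathrm{id}$. A \emph{vector transport} is a family of linear maps
\[
A_\eta:T_\lambda\M\to T_{R_\lambda(\eta)}\M,\qquad \eta\in T_\lambda\M,
\]
that is smooth in $(\lambda,\eta)$ and satisfies $A_0=\mathrm{id}$. Two examples are $\D R_\lambda(\eta)$ and parallel translation along $s\mapsto R_\lambda(s\eta)$.

Fix a retraction $R$, a vector transport $\Gamma$ and a momentum weight $\zeta\in(0,1)$. For a step size $\gamma\in(0,1]$, the iteration analysed by \citet{TNN} is
\begin{equation}\label{eq:alg}
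\begin{aligned}
\lambda_{t+1}&=R_{\lambda_t}(-Y_t),\\
Y_{t+1}&=\zeta\,\Gamma_{-Y_t}Y_t+\gamma\big(\nabla\Lc(\lambda_{t+1})+\Delta M_{t+1}\big),
\end{aligned}
\end{equation}
started from $\lambda_0\in\M$ and $Y_0\in T_{\lambda_0}\M$. Their notation for $\Gamma_{-Y_t}$ is $\Gamma_{\lambda_t\to\lambda_{t+1}}$. The noise $\Delta M_t\in T_{\lambda_t}\M$ is the error of an unbiased estimate of the gradient at $\lambda_t$. Conditioning on $\lambda_t$ gives the only consequence of unbiasedness that we need:
\begin{equation}\label{eq:unbiased}
\E\langle\nabla\Lc(\lambda_t),\Delta M_t\rangle=0,\qquad t\geq1.
\end{equation}

\subsection*{Related work}
The convergence of Riemannian SGD without momentum was studied by \citet{Bonnabel}. \citet{HanGao} treat a variance-reduced form of momentum, and \citet{Draca} an inversion-free natural gradient method. Both algorithms differ from \eqref{eq:alg}.

The only earlier proof we know for \eqref{eq:alg} under the present assumptions is that of \citet{TNN}. It expands the four quantities $\Lc$, $|Y|^2$, $\langle\nabla\Lc,Y\rangle$ and $|\nabla\Lc|^2$ along a step, using two lemmas of \citet{HAG}. It then tunes a three-term Lyapunov function for the non-convex case and a four-term one for the convex case. We keep two of these expansions, prove them directly, and use neither Lyapunov function.

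In Euclidean space, a common approach is to form a linear combination of consecutive iterates that moves by plain gradient steps \citep{GFJ,YLL,LGY,WY}. One must then control the gap between the two sequences, and on a manifold the linear combination itself is unavailable. \citet{Wang23} compare the descent inequalities with and without momentum, retaining a telescoping correction. \citet{Defossez} expand the momentum into past gradients.

The closest argument to ours is that of \citet[proof of Lemma~2]{LO}, who prove Euclidean non-convex bounds in high probability. They derive a recursion for the inner product of gradient and momentum, unroll it, discard the older squared gradients and rearrange the resulting double sums. Such a recursion also occurs in \citet{TNN}. Neither the recursion nor the discarding is new here. We replace the unrolling and double sums by an induction that bounds each step separately. This works on a manifold with any vector transport, and it gives the non-convex bound and the last-iterate bound together.

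\section{A descent inequality with momentum}\label{sec:descent}
\begin{deff}[\citealp{HAG}]
A neighborhood $\Sc$ of $\lambda^*$ is totally retractive if, for some $\delta>0$ and all $\lambda\in\Sc$, the map $R_\lambda$ takes the ball $\{|\eta|<\delta\}$ diffeomorphically onto a set containing $\Sc$.
\end{deff}

Such a set lies in the image of a closed ball under $R_{\lambda^*}$, so \emph{its closure $\overline\Sc$ is compact}. Put $q=(1+\zeta)/2$, so that $\zeta<q<1$, and fix $r>0$ such that
\begin{equation}\label{eq:r}
\zeta\,|\Gamma_\eta\eta|\leq q\,|\eta|\qquad\text{for }\lambda\in\Sc,\ \eta\in T_\lambda\M,\ |\eta|\leq r.
\end{equation}
Every small $r$ works, by compactness, because $\|\Gamma_\eta\|$ is continuous and equals $1$ at $\eta=0$. If $\Gamma$ does not increase lengths, then every $r$ works.

We assume the following, almost surely.
\begin{itemize}
\item[(A1)] All the $\lambda_t$ lie in a totally retractive neighborhood $\Sc$ of $\lambda^*$.
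\item[(A2)] $|\nabla\Lc(\lambda_t)|+|\Delta M_t|\leq b$ for some $b>0$ and all $t\geq0$, where $\Delta M_0=0$.
\item[(A3)] For some vector transport $P$, with adjoint $P^*$, and some constant $\tilde L$,
\[
|P_\eta^*\nabla\Lc(R_\lambda(\eta))-\nabla\Lc(\lambda)|\leq\tilde L|\eta|,\qquad\lambda\in\Sc,\ \eta\in T_\lambda\M.
\]
\item[(A4)] $|Y_0|\leq\max\{r,\ 2\gamma b/(1-\zeta)\}$.
\end{itemize}
The set $\Sc$ and all constants, here and below, are independent of $t$, $T$ and $\gamma$.

\begin{rmk}
(A1)--(A3) are the three hypotheses of \citet[Theorem~1]{TNN}. Their Lipschitz condition subtracts vectors in different tangent spaces, and $P$ makes the identification explicit. If the comparison is by parallel translation, then $P^*=P^{-1}$. If it is made in an ambient Euclidean space, take $P_\eta^*$ to be the projection onto $T_\lambda\M$. Their statement has no condition on $Y_0$, but their proof assumes $|Y_0|\leq2\gamma b/(1-\zeta)$, which implies (A4).
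\end{rmk}

The first lemma rests on the fact that any two vector transports differ by $\mathcal O(|\eta|)$. Estimates of this kind are standard; compare \citet{HAG}, \citet{BAC} and \citet[Lemma~3.1]{Wu}.

\begin{lm}\label{lm:taylor}
Under (A1) and (A3), there is a constant $K$ such that, for $\lambda\in\Sc$ and $\eta\in T_\lambda\M$ with $|\eta|\leq r$,
\begin{align}
\big|\langle\nabla\Lc(R_\lambda(\eta)),\Gamma_\eta\eta\rangle-\langle\nabla\Lc(\lambda),\eta\rangle\big|&\leq K|\eta|^2,\label{eq:transport}\\
\Lc(R_\lambda(\eta))-\Lc(\lambda)-\langle\nabla\Lc(\lambda),\eta\rangle&\leq K|\eta|^2.\label{eq:taylor}
\end{align}
\end{lm}

The second lemma is the main step. Write
\[
f_t=\E\Lc(\lambda_t)-\Lc(\lambda^*),\qquad G_t=\E|\nabla\Lc(\lambda_t)|^2,\qquad\gamma_0=(1-q)r/b.
\]

\begin{lm}\label{lm:descent}
Under (A1)--(A4), there is a constant $C_0$ such that, for $\gamma\leq\gamma_0$ and all $t\geq0$,
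\begin{equation}\label{eq:descent}
f_{t+1}\leq f_t-\gamma G_t+C_0(\gamma^2+q^t).
\end{equation}
\end{lm}

Apart from the transient $q^t$, this is the descent inequality of SGD without momentum.

\section{Convergence analysis}\label{sec:conv}
Strong retraction-convexity \citep{HGA} bounds the second derivative of $\Lc$ along retraction curves from above and below. We need only the lower bound, and only on the curves from $\lambda^*$ to the points of $\Sc$. That is, for some $a>0$,
\begin{equation}\label{eq:convex}
\frac{d^2}{ds^2}\Lc(R_{\lambda^*}(s\eta))\geq a|\eta|^2\quad\text{for }0\leq s\leq1,\text{ whenever }|\eta|<\delta\text{ and }R_{\lambda^*}(\eta)\in\Sc.
\end{equation}

\begin{rmk}
These are the curves along which \citet[Remark~4.1]{TNN} apply convexity, and the hypothesis has to cover them in full. Otherwise $\Sc\subset\R$ could consist of small intervals around two different local minima, with the iterates resting at the wrong one.
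\end{rmk}

\begin{thm}\label{thm:main}
Let the iterates \eqref{eq:alg} satisfy (A1)--(A4).
\begin{itemize}
\item[(i)] There is a constant $C$ such that, for every $T\geq1$, the step size $\gamma=1/\sqrt T$ gives
\[
\min_{1\leq t\leq T}\E|\nabla\Lc(\lambda_{t+1})|^2\leq\frac1T\sum_{t=1}^T\E|\nabla\Lc(\lambda_{t+1})|^2\leq\frac C{\sqrt T}.
\]
\item[(ii)] Suppose also that \eqref{eq:convex} holds, and let $\epsilon\in(0,1)$. There is a constant $C_\epsilon$ such that, for every $T\geq1$, the step size $\gamma=T^{-\epsilon}$ gives
\[
\E\dist(\lambda_T,\lambda^*)^2\leq C_\epsilon T^{-\epsilon}
\qquad\text{and}\qquad
\E\Lc(\lambda_T)-\Lc(\lambda^*)\leq C_\epsilon T^{-\epsilon}.
\]
In particular, both quantities are at most $C_\epsilon T^{2\epsilon-2}$ when $\epsilon\geq2/3$.
\end{itemize}
\end{thm}

Here $\dist$ is the Riemannian distance. The proof also bounds $\E|R_{\lambda^*}^{-1}(\lambda_T)|^2$, and hence the mean squared distance in any smooth Euclidean embedding, at the same rate. Given Lemma~\ref{lm:descent}, part (i) is the telescoping argument of \citet{GL}. Part (ii) is the usual argument from the Polyak--\L ojasiewicz inequality \citep{KNS}, which we derive along the same curves as \citet{TNN}.

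\section{Examples}\label{sec:ex}
In both examples $\M=\R$, $R_\lambda(\eta)=\lambda+\eta$, $\Lc(\lambda)=\lambda^2/2$ and $\Sc=(-2,2)$. Then $\lambda^*=0$, the set $\Sc$ is totally retractive, and (A3) and \eqref{eq:convex} hold. The iterates will stay in $[-1,1]$ and the noise will be at most $1$ in size, so (A1) and (A2) hold too. To make the gradient bounded on all of $\R$, one may continue $\Lc$ linearly outside $\Sc$ without affecting the iterates.

\subsection{Sharpness of the strongly convex rate}
It is well known that, on a quadratic, momentum SGD has stationary variance of order $\gamma$; see \citet{Gitman}. We need a finite-time version with bounded iterates.

\begin{prop}\label{prop:sharp}
Let $\Gamma$ be the identity, let $\lambda_0=Y_0=0$, and let $\Delta M_1,\Delta M_2,\dots$ be independent uniform signs. Put $\kappa=1-\sqrt\zeta$. If $\gamma\leq\kappa^2$, then $|\lambda_t|\leq1$ for all $t$, and
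\[
\E\lambda_T^2\geq\frac{\kappa\gamma}2\big(1-e^{-2\gamma(T-1)}\big),\qquad T\geq1.
\]
\end{prop}

For $\gamma=T^{-\epsilon}$ this gives $\liminf_{T\to\infty}T^\epsilon\,\E\lambda_T^2\geq\kappa/2$. Thus Theorem~\ref{thm:main}(ii) is sharp for every $\epsilon$ and $\zeta$, and the bound $C_\epsilon T^{2\epsilon-2}$ fails for $\epsilon<2/3$.

The discrepancy arises near the end of the original proof. There a term $C\gamma^2/(1-\rho)$ is bounded by a multiple of $\gamma^2$, although $1-\rho$ is proportional to $\gamma$. Reading the step size as $T^{\epsilon-1}$ would not help, since the error in the example is then of order $T^{\epsilon-1}$.

\subsection{The initial momentum}
A general vector transport may lengthen long vectors enough to cancel the damping. Some restriction such as (A4) is therefore necessary.

\begin{prop}\label{prop:init}
Let $\Gamma_\eta v=\phi(\eta)v$, where $\phi$ is smooth, $\phi(0)=1$, and $\phi(\eta)=-1/(\zeta|\eta|)$ for $|\eta|\geq1$. Let $\lambda_0=1/2$, $Y_0=1$ and $\Delta M_t=0$. Then $1/2\leq|\lambda_t|\leq1$ for all $t$ and all $\gamma\in(0,1]$. Both parts of Theorem~\ref{thm:main} therefore fail without (A4).
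\end{prop}

\section{Conclusion}\label{sec:concl}
Momentum changes the descent inequality of Riemannian SGD only through a constant and a geometric transient. This yields the non-convex rate of \citet{TNN} and the sharp form of their strongly convex rate. As in their theorem, $\zeta$ is fixed and the iterates are assumed to remain in $\Sc$. We have not optimized the dependence of the constants on $\zeta$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{P.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{lm:taylor}]
Let $A$ be any vector transport, and write $g=\nabla\Lc(\lambda)$ and $g'=\nabla\Lc(R_\lambda(\eta))$. The set $\{(\lambda,\eta):\lambda\in\overline\Sc,\ |\eta|\leq r\}$ is compact. On it $g'$ is bounded, and $\|A_\eta-P_\eta\|=\mathcal O(|\eta|)$ uniformly, because $A-P$ is smooth and vanishes at $\eta=0$. By (A3), uniformly for $\lambda\in\Sc$ and $|\eta|\leq r$,
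\[
\langle g',A_\eta\eta\rangle-\langle g,\eta\rangle
=\langle g',(A_\eta-P_\eta)\eta\rangle+\langle P_\eta^*g'-g,\eta\rangle
=\mathcal O(|\eta|^2).
\]
The choice $A=\Gamma$ gives \eqref{eq:transport}. The choice $A=\D R$, applied at $s\eta$ and divided by $s$, gives
\[
\frac d{ds}\Lc(R_\lambda(s\eta))=\langle g,\eta\rangle+\mathcal O(s|\eta|^2),\qquad0<s\leq1.
\]
Integrating over $s$ gives \eqref{eq:taylor}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:descent}]
Since $\gamma\leq\gamma_0$, (A4) reads $|Y_0|\leq r$. Whenever $|Y_t|\leq r$, \eqref{eq:r} and (A2) give $|Y_{t+1}|\leq q|Y_t|+\gamma b\leq r$. Hence, for all $t$,
\[
|Y_t|\leq r\qquad\text{and}\qquad|Y_t|\leq rq^t+\frac{\gamma b}{1-q}.
\]
So $K|Y_t|^2\leq C_1e_t$ for some constant $C_1$, where $e_t=\gamma^2+q^t$.

Let $p_t=\E\langle\nabla\Lc(\lambda_t),Y_t\rangle$. Apply Lemma~\ref{lm:taylor} with $\lambda=\lambda_t$ and $\eta=-Y_t$. Using \eqref{eq:alg} and \eqref{eq:unbiased}, we obtain
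\begin{align}
f_{t+1}&\leq f_t-p_t+C_1e_t,\label{eq:f}\\
p_{t+1}&\geq\gamma G_{t+1}+\zeta(p_t-C_1e_t).\label{eq:p}
\end{align}
As $\zeta<q$, we can choose $B\geq br+b^2$ so large that $\zeta(B+C_1)\leq qB$. We claim that
\begin{equation}\label{eq:claim}
p_t\geq\gamma G_t-Be_t\qquad\text{for all }t\geq0.
\end{equation}
This holds at $t=0$, since $p_0\geq-br$, $\gamma G_0\leq b^2$ and $e_0\geq1$. If it holds at $t$, then $p_t\geq-Be_t$, and \eqref{eq:p} gives
\[
p_{t+1}-\gamma G_{t+1}\geq-\zeta(B+C_1)e_t\geq-qBe_t\geq-Be_{t+1}.
\]
This proves \eqref{eq:claim}. Substituting it into \eqref{eq:f} gives \eqref{eq:descent} with $C_0=B+C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The functions $\Lc$, $|\nabla\Lc|$ and $\dist(\cdot,\lambda^*)$ are bounded on $\Sc$. In particular, $|f_t|\leq F$ for a constant $F$. The finitely many $T$ with $\gamma>\gamma_0$ are covered by enlarging $C$ and $C_\epsilon$, so assume $\gamma\leq\gamma_0$.

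(i) Summing \eqref{eq:descent} over $2\leq t\leq T+1$ gives
\[
\gamma\sum_{t=1}^TG_{t+1}\leq2F+C_0\Big(\gamma^2T+\frac1{1-q}\Big).
\]
The right side is constant because $\gamma^2T=1$. Divide by $\gamma T=\sqrt T$.

(ii) Write $\lambda\in\Sc$ as $R_{\lambda^*}(\eta)$ with $|\eta|<\delta$, and let $c$ bound $\|\D R_{\lambda^*}\|$ on that ball. Then $\dist(\lambda,\lambda^*)\leq c|\eta|$. The function $m(s)=\Lc(R_{\lambda^*}(s\eta))$ has $m'(0)=0$ and $m''\geq a|\eta|^2$, so
\[
\frac a2|\eta|^2\leq\Lc(\lambda)-\Lc(\lambda^*)\leq m'(1)\leq c\,|\eta|\,|\nabla\Lc(\lambda)|.
\]
Comparing the two ends gives $|\eta|\leq(2c/a)|\nabla\Lc(\lambda)|$. With $\mu=\min\{1,a/(2c^2)\}$, it follows that
\begin{equation}\label{eq:PL}
\mu\dist(\lambda,\lambda^*)^2\leq\Lc(\lambda)-\Lc(\lambda^*)\leq\mu^{-1}|\nabla\Lc(\lambda)|^2.
\end{equation}
Thus $G_t\geq\mu f_t$, and \eqref{eq:descent} gives $f_{t+1}\leq(1-\mu\gamma)f_t+C_0(\gamma^2+q^t)$. Iterating from $t=\lfloor T/2\rfloor$,
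\[
f_T\leq Fe^{-\mu\gamma T/2}+\frac{C_0\,q^{\lfloor T/2\rfloor}}{\mu\gamma}+\frac{C_0}{\mu}\,\gamma.
\]
For $\gamma=T^{-\epsilon}$, the first two terms decay faster than every power of $T$. Hence $f_T=\mathcal O(T^{-\epsilon})$, and \eqref{eq:PL} gives the bound on the distance. Finally, $-\epsilon\leq2\epsilon-2$ when $\epsilon\geq2/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Eliminating $Y_t=\lambda_t-\lambda_{t+1}$ from \eqref{eq:alg} gives $\lambda_0=\lambda_1=0$ and
\[
\lambda_{t+1}=(1+\zeta-\gamma)\lambda_t-\zeta\lambda_{t-1}-\gamma\Delta M_t,\qquad t\geq1.
\]
Since $1+\zeta-\gamma\geq2\sqrt\zeta$, the polynomial $z^2-(1+\zeta-\gamma)z+\zeta$ has real roots $\alpha\geq\sqrt\zeta\geq\beta>0$. Its value at $1$ is $(1-\alpha)(1-\beta)=\gamma$, so $\gamma\leq1-\alpha\leq\gamma/\kappa$. The solution of the recursion is
\[
\lambda_t=-\gamma\sum_{k=0}^{t-2}h_k\,\Delta M_{t-1-k},\qquad h_k=\sum_{j=0}^k\alpha^j\beta^{k-j}\geq\alpha^k.
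\]
As $\sum_{k\geq0}h_k=1/((1-\alpha)(1-\beta))=1/\gamma$, we have $|\lambda_t|\leq1$. By independence,
\[
\E\lambda_T^2=\gamma^2\sum_{k=0}^{T-2}h_k^2\geq\gamma^2\,\frac{1-\alpha^{2(T-1)}}{1-\alpha^2}\geq\frac{\kappa\gamma}2\big(1-e^{-2\gamma(T-1)}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
If $|Y_t|\geq1$, the update is $Y_{t+1}=-\operatorname{sign}(Y_t)+\gamma\lambda_{t+1}$. Put $u_t=(-1)^t\lambda_t$. We claim that, for $t\geq1$,
\[
u_t\in\Big[\frac12,\frac{1+\gamma}2\Big]\qquad\text{and}\qquad Y_t=(-1)^t(1+\gamma u_t).
\]
This holds at $t=1$, where $\lambda_1=-1/2$. If it holds at $t$, then $u_{t+1}=1-(1-\gamma)u_t$ lies in $[(1+\gamma^2)/2,(1+\gamma)/2]$, and the update gives the formula for $Y_{t+1}$. Hence $|\nabla\Lc(\lambda_t)|=|\lambda_t|\in[1/2,1]$ for all $t$.
\end{proof}

\end{document}
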